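# ATTAINABLE RATES IN PROBABILITY FOR THE ORDERED SPACINGS PROCESS

Claude

*Autonomous unpublished manuscript*

Shorack proved that the ordered spacings of a renewal process, divided by their average, form an asymptotically normal process. We determine exactly which rates in probability can be achieved by some coupling with the limit, in weighted supremum metrics on $[1/n,1-1/n]$. We assume a finite variance, a density $f$ that satisfies the Csörgő–Révész condition and has $xf(x)$ bounded, and a symmetric weight with the usual monotonicity properties. Besides the familiar lower bound due to jumps there is a second one, which arises because the normalized spacings have a fixed sum. Together the two are sharp. For the constant weight, every Pareto law of finite variance has exact rate $n^{-1/2}\log n$. That rate fails for some laws with all moments finite, and for some laws of finite variance no negative power of $n$ is attainable.

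*Key words and phrases.* Ordered spacings, quantile process, coupling, lower bounds, heavy tails.

## I. THE CRITERION

**1. Introduction.** Let $X_{n1}\le\cdots\le X_{nn}$ be the ordered values of the first $n$ interarrival times of a renewal process, and let $\bar X$ be their average. Suppose the interarrival df $F$ has a density $f$ and a finite variance. Put $g=F^{-1}$ and choose the unit of time so that $EX=1$. The ordered spacings process is

$$H_n(t)=n^{1/2}[X_{ni}/\bar X-g(t)]\qquad\text{for }(i-1)/n<t\le i/n .$$

Theorem 3 of Shorack (1972) gives conditions under which it converges, in supremum metrics with weight $qg'$, to

$$H=g'V-Zg,\qquad Z=\int_0^1V\,dg,$$

where $V$ is a Brownian bridge. We ask how small

$$\Delta_n=\sup_{1/n\le t\le 1-1/n}\frac{|H_n(t)-H(t)|}{q(t)g'(t)}$$

can be made. (Shorack's distance is the larger of $\Delta_n$ and an end term whose law does not depend on the coupling.)

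A *coupling* is any joint law for the sample and $V$. We call the rate $o_p(r_n)$ *attainable* if there are couplings, one for each $n$, under which $\Delta_n=o_p(r_n)$; likewise for $O_p(r_n)$. All our results are of this kind. We prove no exponential inequalities or almost sure rates.

Take $q\equiv1$ for the moment. For the ordinary quantile process, Csörgő and Révész (1978) obtained the rate $n^{-1/2}\log n$ of Komlós, Major and Tusnády (1975, 1976) from regularity of $f$, with no moment assumption. For $H_n$ with $F$ a gamma df of integer shape, the same rate was stated by Aly, Beirlant and Horváth (1984). Bouzebda and Nessigha (2026) give a full proof and show that no coupling does better. Rates for related processes normalized by $\bar X$ are derived under moment conditions in Csörgő, Csörgő and Horváth (1986). We know of no earlier determination of the best rate for $H_n$ outside the gamma family.

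The answer depends on

$$L(v)=\int_{1-v}^1g^2(t)\,dt .$$

Under Condition 1 below, for $q\equiv 1$ and $r_n\to0$, the rate $o_p(r_n)$ is attainable if and only if

$$n^{-1/2}\log n=o(r_n)\qquad\text{and}\qquad L(1/n)=o(L(r_n^2)). \tag{1}$$

The second requirement comes from the identity $\int_0^1H_n=0$. Knowing $H_n/g'$ to within $r$ tells us little about the individual values of the top $nr^2$ observations. But it determines their sum approximately, by subtraction, so that sum must be nearly normal.

Theorem 1 is the criterion for general $q$. Its lower bounds are proved in Section 3 and the matching coupling is built in Section 4. Section 5 treats $O_p$ rates. Part II works out what the criterion says about tails, and finds the best rate that a moment condition can guarantee.

**2. Conditions and preliminaries.** The following are assumed throughout Part I.

CONDITION 1. $F(0)=0$ and $EX^2<\infty$. The function $g$ is twice differentiable on $(0,1)$ with $g'>0$. The ratio $g/g'$ is bounded, and $t(1-t)|g''(t)|\le\kappa g'(t)$ for some constant $\kappa$.

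The last two requirements say that $xf(x)$ is bounded and that $F(1-F)|f'|/f^2\le\kappa$, which is the Csörgő–Révész condition.

CONDITION 2. The function $q$ is positive on $(0,1)$ and symmetric about $\frac12$. On $(0,\frac12]$, $q(t)$ is nondecreasing and $q(t)/t^{1/2}$ is nonincreasing.

Positive constants $c,C$ depend only on $F$ and $q$. Since the upper tail is what matters, we now read every process at $t=1-u$, without changing its name. Put

$$\gamma(u)=g(1-u),\quad a=-\gamma',\quad \bar u=u\wedge(1-u),\quad I_n=[1/n,1-1/n],\quad \|x\|=\sup_{I_n}|x|/q .$$

Thus $L(v)=\int_0^v\gamma^2$ and $\Delta_n=\|(H_n-H)/a\|$.

Let $\ell(u)=\log[u/(1-u)]$. As functions of $\ell(u)$, the quantities $\log a$, $\log\bar u$ and $\log q$ are Lipschitz, with constants $\kappa$, $1$ and $1$. Since $\gamma$ decreases and $\gamma(u)\ge\int_u^{u+\bar u/2}a$, we have

$$\bar u\,a(u)\le C\gamma(u),\qquad v\gamma^2(v)\le L(v),\qquad L(v)/v\ \text{ is nonincreasing}. \tag{2}$$

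Write the sample as $\gamma(\xi_1)>\cdots>\gamma(\xi_n)$, where $\xi_1<\cdots<\xi_n$ are uniform order statistics with empirical df $\Gamma_n$. We may suppose that $\xi_i=S_i/S_{n+1}$, where the $S_i$ are partial sums of independent standard exponential rv's $\zeta_j$. Let $\hat\xi(u)=\xi_i$ for $(i-1)/n\le u<i/n$, and set

$$U_n=n^{1/2}(\Gamma_n-u),\quad V_n=n^{1/2}(u-\hat\xi),\quad Q_n=n^{1/2}[\gamma(\hat\xi)-\gamma],\quad Z_n=n^{1/2}(\bar X-1).$$

Then

$$Z_n=\int Q_n=\int aU_n,\qquad H_n=(Q_n-Z_n\gamma)/\bar X,\qquad H=aV-Z\gamma,\qquad Z=\int aV. \tag{3}$$

The last integral is the mean square limit of $\int_\varepsilon^1aV$. Taking the limit along a fixed sequence on which it exists a.s. makes $Z=Z(V)$ a measurable linear functional of $V$.

More generally, let $0\le J\le1$ be measurable, put $h(u)=\int_u^1Ja$, and let $\xi$ be uniform on $(0,1)$. Then $0\le h\le\gamma$, and

$$\int JaU_n=n^{-1/2}\sum_{i=1}^n[h(\xi_i)-Eh(\xi)],\qquad \int JaV\ \text{ is }\ N(0,\operatorname{Var}h(\xi)). \tag{4}$$

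Define

$$\varepsilon_n(u)=n^{-1/2}\log(1+n\bar u),\qquad \delta_n=\max_{1\le i\le n/2}\frac{\log(i+1)}{n^{1/2}q(i/n)} .$$

Note that $\|\varepsilon_n\|\le2\delta_n$. The order of $\delta_n$ is $n^{-1/2}\log n$ for $q\equiv1$, and $n^{\nu-1/2}$ for $q=[t(1-t)]^\nu$ with $0<\nu<\frac12$.

LEMMA 1. *We have $\Lambda_n\equiv\sup_{I_n}|\ell(\hat\xi)-\ell|=O_p(1)$. There is a coupling for which, uniformly on $I_n$,*

$$V_n-V=O_p(\varepsilon_n). \tag{5}$$

*Also, uniformly on $I_n$,*

$$Q_n/a-V_n=O_p(\varepsilon_n),\qquad H_n/a-V_n+Z_n\gamma/a=O_p(\varepsilon_n), \tag{6}$$

$$Q_n/a-U_n=O_p(n^{-1/8}\bar u^{3/8}). \tag{7}$$

PROOF. Since $\ell(\xi_i)=\log S_i-\log(S_{n+1}-S_i)$, the first claim follows from the strong law applied from each end.

We use two results of Csörgő, Csörgő, Horváth and Mason (1986, Theorem 1.1 and Section 2). They construct a coupling for which

$$P\Big(\sup_{\bar u\le d/n}n^{1/2}|V_n-V|>C\log d+x\Big)\le Ce^{-cx}$$

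whenever $d_0\le d\le n$ and $0\le x\le d^{1/2}$, with $d_0$ an absolute constant. They also show that $U_n-V_n=O_p(n^{-\nu}\bar u^{1/2-\nu})$ uniformly on $I_n$ for $0\le\nu<\frac14$.

Take $x=\log d$ and sum over $d=2^j\le n$ with $j\ge j_0$. The sum is small when $j_0$ is large, which gives (5).

By Brownian scaling and the law of the iterated logarithm, $V^2=O_p(\bar u\log(1+n\bar u))$ uniformly on $I_n$. By (5) the same is true of $V_n^2$. Taylor's formula gives

$$|Q_n/a-V_n|\le Ce^{(\kappa+1)\Lambda_n}V_n^2/(n^{1/2}\bar u),$$

and the first part of (6) follows. The second part follows from (3), because $\gamma/a$ is bounded, $\sup_{I_n}|Q_n/a|=O_p(1)$ and $\bar X=1+O_p(n^{-1/2})$. For (7) take $\nu=\frac18$ and note that $\varepsilon_n\le Cn^{-1/8}\bar u^{3/8}$. □

Call $\psi$ a *path* if it is absolutely continuous on $[0,1]$, vanishes at $0$ and $1$, and has $\psi'\in L_2$. Every path satisfies $|\psi|\le\bar u^{1/2}\|\psi'\|_2$ and Hardy's inequality $\|\psi/\bar u\|_2\le2\|\psi'\|_2$. By Fubini's theorem,

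$$\int_0^va\psi=\int_0^v[\gamma-\gamma(v)]\psi'\le L(v)^{1/2}\|\psi'\|_2 . \tag{8}$$

Let $\mathscr S$ be the set of paths with $\|\psi'\|_2\le1$, and define

$$K(r)=\sup\Big\{\int a\psi:\ \psi\in\mathscr S,\ |\psi|\le rq\Big\}.$$

This is the largest change in $Z$ produced by a shift of $V$ that has energy at most one and weighted size at most $r$. It is finite and nondecreasing in $r$. By homogeneity, every path satisfies

$$\int a\psi\le K(r)\max\big\{\|\psi'\|_2,\ \sup|\psi|/(rq)\big\}. \tag{9}$$

LEMMA 2. *Let $0<r\le\frac12$ and $0<v\le\frac14$.*

(i) *$K(r)\ge cr$.*

(ii) *If $v^{1/2}\le rq(v)$, then $L(v)^{1/2}\le CK(r)$.*

(iii) *If $v^{3/4}\le rq(v)$, then $\int_0^v\gamma\le Cv^{1/4}K(r)$.*

(iv) *If $q\equiv1$, then $cL(r^2)^{1/2}\le K(r)\le2L(r^2)^{1/2}$.*

PROOF. For (i) put $\psi=\bar u$ in (9).

Next let $y\ge0$ vanish off $(0,v)$ and have $\|y\|_2\le1$, and put $\psi(u)=\int_0^{\bar u}y$. Since $\gamma-\gamma(\frac12)\ge c\gamma$ on $(0,\frac14]$, (8) gives $\int a\psi\ge c\int\gamma y$. For (ii) take $y=\gamma/L(v)^{1/2}$ on $(0,v)$, so that $\psi\le(\bar u\wedge v)^{1/2}$. For (iii) take $y=v^{-1/4}$ there, so that $\psi\le(\bar u\wedge v)^{3/4}$. In each case $\psi\le rq$ by Condition 2, and (9) applies.

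The lower bound in (iv) is (ii). By (8), $K(r)\le L(r^2)^{1/2}+r\gamma(r^2)$, and (2) gives the upper bound. □

Part (iv) is an analogue of the interpolation formula of Holmstedt (1970).

**3. The main theorem and its lower bounds.**

THEOREM 1 (*Attainable rates for the ordered spacings process*). *Suppose Conditions* 1 *and* 2 *hold and $0<r_n\to0$. Then $o_p(r_n)$ is attainable if and only if*

$$\text{(A)}\quad\delta_n=o(r_n)\qquad\text{and}\qquad\text{(B)}\quad L(1/n)^{1/2}=o(K(r_n)).$$

*When* (A) *and* (B) *hold, the couplings can be chosen so that also*

$$\|V_n-V\|=o_p(r_n)\qquad\text{and}\qquad P(Z_n=Z)\to1. \tag{10}$$

We write $K_n=K(r_n)$ and take $n$ large. In the rest of this section we are given couplings with $\Delta_n=o_p(r_n)$.

PROOF THAT (A) IS NECESSARY. This is the standard argument from jumps; compare Proposition 2.10 of Bouzebda and Nessigha (2026). Let $i$ attain the maximum that defines $\delta_n$. For $2\le j\le i+1$, the jump of $H_n$ at $u=j/n$ has size

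$$n^{1/2}[\gamma(\xi_j)-\gamma(\xi_{j+1})]/\bar X\ \ge\ n^{1/2}e^{-\kappa\Lambda_n}a(j/n)\,\zeta_{j+1}/(S_{n+1}\bar X).$$

Now $H$ is continuous and $q(j/n)\le2q(i/n)$. Hence

$$\max_{2\le j\le i+1}\frac{\zeta_{j+1}}{n^{1/2}q(i/n)}\le O_p(1)\Delta_n=o_p(r_n).$$

The left side exceeds $\delta_n$ with probability $1-[i/(i+1)]^i\ge\frac12$. Thus (A) holds. □

PROOF THAT (B) IS NECESSARY. We find a sum of independent rv's that the coupling forces to be nearly normal.

*Step 1: two cutoffs.* Put $w_n=r_n^2q^2(1/n)$. By (A), $nw_n\to\infty$, so that $w_n^{1/2}\le r_nq(w_n)$. Let $v_n$ solve $v^{3/4}=r_nq(v)$ in $(0,\frac12]$. Then $w_n\le v_n\to0$. Lemma 2 and (2) give

$$n^{-1/2}\gamma(w_n)\le[L(w_n)/(nw_n)]^{1/2}=o(K_n),\qquad\int_0^{v_n}\gamma=o(K_n). \tag{11}$$

In particular $n^{-1/2}=o(K_n)$.

*Step 2: choice of a score function.* Let $\mathscr J$ be the convex set of measurable $J$ with $0\le J\le1$ that equal $1$ where $\bar u<w_n$ and $0$ where $\bar u>v_n$. For $\psi\in\mathscr S$ and $J\in\mathscr J$ put

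$$\Phi(\psi,J)=\int[J\psi+(1-J)r_nq]\,a .$$

Given $\psi$, let $\tilde\psi=|\psi|+\bar u^{3/4}$ and $\chi=\tilde\psi\wedge r_nq$. Condition 2 gives $|q'|\le q/(2\bar u)$ a.e., and so $|\chi'|\le|\tilde\psi'|+\tilde\psi/(2\bar u)$. By Hardy's inequality $\chi$ is a path with $\|\chi'\|_2\le C$. Thus $\int a\chi\le CK_n$ by (9).

Where $\bar u<w_n$ we have $\psi\le\bar u^{1/2}\le r_nq$, and hence $\psi\le\chi$. Where $\bar u>v_n$ we have $r_nq=\chi$. On the remaining set let $J$ be the indicator of $\{\tilde\psi<r_nq\}$. This $J$ has $\Phi(\psi,J)\le\int a\chi$. Therefore $\sup_\psi\inf_J\Phi\le CK_n$.

The set $\mathscr S$ is convex and weakly compact. The function $\Phi$ is affine in each argument and weakly continuous in $\psi$. Under these hypotheses $\sup_\psi\inf_J\Phi=\inf_J\sup_\psi\Phi$, by the minimax theorem of Fan (1953). So some $J=J_n\in\mathscr J$ satisfies

$$\sigma_n+r_n\int(1-J)qa\le CK_n,\qquad\text{where }\ \sigma_n=\sup_{\psi\in\mathscr S}\int Ja\psi. \tag{12}$$

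With $h$ as in (4) we have $\int Ja\psi=\int h\psi'$. Hence $\sigma_n^2=\operatorname{Var}h(\xi)$, and $Y_n\equiv\int JaV$ is $N(0,\sigma_n^2)$.

*Step 3: the fixed sum.* By (3), $\int H_n=\int H=0$. Since $1-J$ vanishes off $I_n$, (12) gives

$$\Big|\int J(H_n-H)\Big|=\Big|\int(1-J)(H_n-H)\Big|\le\Delta_n\int(1-J)qa=o_p(K_n).$$

Also $\int J\gamma\le2\int_0^{v_n}\gamma=o(K_n)$ and $Y_n=O_p(K_n)$. It follows from (3) that

$$\int JQ_n=Y_n+o_p(K_n). \tag{13}$$

*Step 4: linearization.* We show that $Q_n$ may be replaced by $aU_n$ in (13). As in Vervaat (1972), for $0<v<1$,

$$\Big|\int_0^v(aU_n-Q_n)\Big|=n^{1/2}\Big|\int_v^{\Gamma_n(v)}[\gamma(\hat\xi)-\gamma(v)]\Big|\le n^{-1/2}|U_n(v)Q_n(v)|.$$

The equality comes from $\int_0^va\Gamma_n=\int_0^{\Gamma_n(v)}[\gamma(\hat\xi)-\gamma(v)]$, and the inequality from the monotonicity of $\gamma(\hat\xi)$. By (3) the same bound holds for the integral over $(v,1)$.

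Take $v=w_n$ or $v=1-w_n$. Then $U_n(v)=O_p(w_n^{1/2})$, and by (7) the same is true of $Q_n(v)/a(v)$. By (2) and (11) the bound is $O_p(n^{-1/2}\gamma(w_n))=o_p(K_n)$. This handles the set $\bar u<w_n$, on which $J=1$.

On the set $\bar u\ge w_n$, (7) bounds $|Q_n-aU_n|$ by $O_p(1)a\psi_n$, where

$$\psi_n=n^{-1/8}\min(\bar u^{3/8},\,\bar uw_n^{-5/8}).$$

This path has $\|\psi_n'\|_2\le C(nw_n)^{-1/8}\to0$. Thus $\int Ja\psi_n\le\sigma_n\|\psi_n'\|_2=o(K_n)$. Combining these estimates with (4) and (13),

$$n^{-1/2}\sum_{i=1}^n[h(\xi_i)-Eh(\xi)]=Y_n+o_p(K_n). \tag{14}$$

*Step 5: Lindeberg's condition.* Suppose (B) fails, so that $L(1/n)^{1/2}\ge2\rho K_n$ along a subsequence, for some $\rho>0$. Put $W=h(\xi)-Eh(\xi)$. Since $J=1$ on $(0,w_n)$, we have $|W-\gamma(\xi)|\le\gamma(w_n)+1$ when $\xi\le1/n$. By (11), far out in the subsequence,

$$E[W^2;\ \xi\le1/n]\ge\rho^2K_n^2. \tag{15}$$

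Hence $\rho K_n\le\sigma_n\le CK_n$. The left side of (14), divided by its standard deviation $\sigma_n$, therefore tends in law to $N(0,1)$ along the subsequence.

That expression is a sum of $n$ i.i.d. terms, each of variance $1/n$. Feller's converse to the Lindeberg theorem gives, for every $\varepsilon>0$,

$$E[W^2;\ |W|>\varepsilon n^{1/2}\sigma_n]=o(\sigma_n^2).$$

The left side of (15) is then at most $\varepsilon^2\sigma_n^2+o(\sigma_n^2)$. For small $\varepsilon$ this is a contradiction. □

**4. Matching the sample mean.** We now assume (A) and (B). The coupling (5) matches $V_n$ well enough, but the error it leaves in $Z_n$ is only known to satisfy the following bound, in which $K_n$ may be much larger than $r_n$.

LEMMA 3. *Under* (A), (B) *and* (5), *$Z_n-Z=o_p(K_n)$.*

PROOF. We estimate $\int(Q_n-aV)$ over three intervals. First,

$$\int_0^{1/n}Q_n=n^{-1/2}\gamma(\xi_1)-n^{1/2}\int_0^{1/n}\gamma=O_p(L(1/n)^{1/2}),$$

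by (2), the Schwarz inequality and $P(\xi_1<\varepsilon/n)\le\varepsilon$. By (4), $\int_0^{1/n}aV$ has variance at most $L(1/n)$. Second, the integrals over $(1-1/n,1)$ are $O_p(n^{-1/2})$, and $L(1/n)\ge1/n$. By (B) all these terms are $o_p(K_n)$.

Third, by (5) and (6) the integral over $I_n$ is $O_p(1)\int_{I_n}a\varepsilon_n$. Fix $A\ge1$. The path $\psi=[\varepsilon_n-n^{-1/2}\log(1+A)]^+$ has $\|\psi'\|_2^2\le2/A$ and $\psi\le2\delta_nq$. By (2) and (9),

$$\int_{I_n}a\varepsilon_n\le L(1/n)^{1/2}\log(1+A)+K_n\max\{(2/A)^{1/2},\,2\delta_n/r_n\}.$$

Divide by $K_n$, and let $n\to\infty$ and then $A\to\infty$. □

We remove this error by moving the sample and the bridge along a common direction, by slightly different random amounts. Randomizing over a family of nearly measure-preserving maps is the idea behind the superstructure method for local limit theorems; see Davydov, Lifshits and Smorodina (1998).

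PROOF THAT (A) AND (B) ARE SUFFICIENT.

*Step 1: the direction.* Choose $\psi_0\in\mathscr S$ with $0\le\psi_0\le r_nq$ and $\int a\psi_0\ge K_n/2$. By (B) there are integers $M=M_n\ge2$ such that

$$\lambda_n\equiv(M/n)^{1/2}\to0\qquad\text{and}\qquad L(1/n)^{1/2}/\lambda_n=o(K_n).$$

Let $\psi$ be the linear interpolant of $\psi_0$ at the points $j/M$. Then

$$\psi\in\mathscr S,\qquad|\psi'|\le M^{1/2},\qquad|\psi-\psi_0|\le M^{-1/2},\qquad0\le\psi\le2r_nq .$$

The last bound holds on the two end cells because $q/\bar u$ decreases in $\bar u$. On each other cell $q$ varies by a factor of at most $2^{1/2}$. By (8) and (2),

$$\int a(\psi_0-\psi)\le L(1/M)^{1/2}+M^{-1/2}\gamma(1/M)\le2L(1/n)^{1/2}/\lambda_n .$$

Thus $m_n\equiv\int a\psi\ge K_n/3$ for large $n$.

By (2), $a\psi\le CM^{1/2}\gamma$. Splitting the integral at $1/n$ gives

$$n^{-1}\int(a\psi)^2\le C\lambda_n^2L(1/n)+C\lambda_nL(1/n)^{1/2}m_n=o(m_n^2).$$

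Chebyshev's inequality now yields

$$(nm_n)^{-1}\sum_{i=1}^na(\xi_i)\psi(\xi_i)\to_p1. \tag{16}$$

*Step 2: moving the sample.* Start from the coupling (5). By Lemma 3 we can choose $0<s_n\to0$ with $Z_n-Z=o_p(s_nm_n)$. For $|\theta|\le s_n$ put

$$\phi_\theta(u)=u-\theta n^{-1/2}\psi(u).$$

For large $n$ this is an increasing bijection of $[0,1]$, with $|\phi_\theta'-1|\le\lambda_n\le\frac12$. The chi-square divergence of the law of $\phi_\theta(\xi)$ from the uniform law is

$$\int(\phi_\theta'-1)^2/\phi_\theta'\le2s_n^2/n .$$

For $n$ independent copies it is therefore at most $\exp(2s_n^2)-1$.

Let $\Theta$ be uniform on $[-s_n,s_n]$ and independent of the sample and $V$. Put $\xi_i^*=\phi_\Theta(\xi_i)$. The law of $(\xi_i^*)$ is within $o(1)$, in total variation, of the law of uniform order statistics. Let $V_n^*$ and $Z_n^*$ be computed from the $\xi_i^*$.

*Step 3: moving the bridge.* Define the random function

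$$T(\theta)=m_n^{-1}\Big[n^{-1/2}\sum_{i=1}^n\{\gamma(\phi_\theta(\xi_i))-1\}-Z(V)\Big].$$

Then $T(0)=o_p(s_n)$. Since $|\phi_\theta(u)-u|\le\lambda_n\bar u$, we have $a(\phi_\theta(u))/a(u)=1+O(\lambda_n)$ uniformly in $u$ and $\theta$. By (16), uniformly in $|\theta|\le s_n$,

$$T'(\theta)=(nm_n)^{-1}\sum_{i=1}^na(\phi_\theta(\xi_i))\psi(\xi_i)=1+o_p(1).$$

Put $\Theta^*=T(\Theta)$. Given the original sample and $V$, this rv has density $(1+o_p(1))/(2s_n)$ on an interval with endpoints $\pm s_n+o_p(s_n)$. So the laws of $(V,\Theta^*)$ and $(V,\Theta)$ are within $o(1)$ in total variation.

By the Cameron–Martin formula, the law of $V+\theta\psi$ is within $|\theta|$ of that of $V$. It follows that the law of

$$V^*=V+\Theta^*\psi$$

is within $o(1)$ of that of a Brownian bridge. By the definition of $T$,

$$Z(V^*)=Z(V)+m_n\Theta^*=Z_n^* .$$

*Step 4: conclusion.* Since $\phi_\Theta$ preserves order, $V_n^*-V_n=\Theta\psi(\hat\xi)$. Also $q(\hat\xi)\le e^{\Lambda_n}q$ on $I_n$. Therefore

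$$\|V_n^*-V^*\|\le\|V_n-V\|+2r_n(e^{\Lambda_n}|\Theta|+|\Theta^*|)=O_p(\delta_n)+O_p(s_nr_n)=o_p(r_n).$$

On an enlarged space, maximal coupling supplies exact uniform order statistics and an exact Brownian bridge that equal $(\xi_i^*)$ and $V^*$ with probability tending to one. These satisfy (10). On the event $Z_n=Z$, (6) gives $\Delta_n\le\|V_n-V\|+O_p(\delta_n)=o_p(r_n)$. □

**5. Variations on the criterion.** To pass from $o_p$ to $O_p$ we must merge couplings that work at different probability levels.

LEMMA 4. *Fix $n$. Let $P$ and $P'$ be couplings, let $b,b'>0$ and let $m\ge1$. There is a coupling $P''$ such that $P''(\Delta_n>x)\le P(\Delta_n>x)$ for all $x\le b$, and*

$$P''(\Delta_n>m(b+b'))\le P'(\Delta_n>b')+1/m .$$

PROOF. Form a two-sided stationary chain $\dots,x_0,y_0,x_1,y_1,\dots$ of samples $x_j$ and bridges $y_j$, in which $(x_j,y_j)$ has law $P$ and $(x_{j+1},y_j)$ has law $P'$. Call $j$ bad if $\Delta_n(x_j,y_j)>b$. Let $\tau=0$ if $0$ is not bad. Otherwise let $\tau$ be the first positive bad index, which is finite a.s. by recurrence.

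A first return map preserves measure, so $(x_\tau,y_0)$ is a coupling; call it $P''$. It agrees with $(x_0,y_0)$ when $0$ is not bad, which gives the first claim.

By the formula of Kac (1947), $E\sum_{0\le j<\tau}\eta_j\le E\eta_0$ whenever the $\eta_j$ are the shifts of a nonnegative function of the chain. Thus $P(\tau>m)\le1/m$. Likewise, the probability that $\Delta_n(x_{j+1},y_j)>b'$ for some $0\le j<\tau$ is at most $P'(\Delta_n>b')$. Outside these two events the triangle inequality along the chain gives $\Delta_n(x_\tau,y_0)\le m(b+b')$. □

COROLLARY 1. *Suppose Conditions* 1 *and* 2 *hold and $0<r_n\to0$. Then $O_p(r_n)$ is attainable if and only if*

$$\delta_n=O(r_n)\qquad\text{and}\qquad\lim_{A\to\infty}\limsup_{n\to\infty}L(1/n)^{1/2}/K(Ar_n)=0. \tag{17}$$

PROOF. Call a sequence $A_n$ slow if $A_n\to\infty$ and $A_nr_n\to0$. Suppose $x_n(A)\ge0$ is nonincreasing in $A$. A diagonal argument shows that $\lim_A\limsup_nx_n(A)=0$ if and only if $x_n(A_n)\to0$ for every slow sequence. By Theorem 1, (17) therefore holds if and only if $o_p(A_nr_n)$ is attainable for every slow sequence. This proves necessity.

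Conversely assume (17), and apply the same principle to the infimum of $P(\Delta_n>Ar_n)$ over all couplings. We obtain constants $\alpha_j$ and integers $n_1<n_2<\cdots$ such that, for $n\ge n_j$, some coupling has $P(\Delta_n>\alpha_jr_n)\le1/j$.

Put $\beta_1=\alpha_1$ and $\beta_j=j(\beta_{j-1}+\alpha_j)$. For $n_k\le n<n_{k+1}$, repeated use of Lemma 4 gives one coupling with $P(\Delta_n>\beta_jr_n)\le2/j$ for all $j\le k$. These couplings have $\Delta_n=O_p(r_n)$. □

COROLLARY 2 (*The constant weight*). *Suppose Condition* 1 *holds, $q\equiv1$ and $0<r_n\to0$. Then $o_p(r_n)$ is attainable if and only if* (1) *holds. The rate $O_p(r_n)$ is attainable if and only if*

$$n^{-1/2}\log n=O(r_n)\qquad\text{and}\qquad\lim_{A\to\infty}\limsup_{n\to\infty}L(1/n)/L(Ar_n^2)=0 .$$

PROOF. Insert Lemma 2(iv) in Theorem 1 and Corollary 1. □

## II. TAILS

**6. Regular tails.** The criteria are unchanged when $g$ is multiplied by a constant, so our examples need not be scaled to have mean one. When $\delta_n\to0$ and $O_p(\delta_n)$ is attainable we say that *the exact rate is* $\delta_n$. By Corollary 1 no smaller order is then attainable.

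COROLLARY 3. *Suppose Conditions* 1 *and* 2 *hold and $\delta_n\to0$. The exact rate is $\delta_n$ in each of the following cases:*

(i) *$\int q\,dg<\infty$;*

(ii) *$\gamma$ is regularly varying at $0$ with index $-1/p$, where $2<p\le\infty$.*

PROOF. In case (i), Minkowski's inequality and Condition 2 give, for $v\le\frac12$,

$$L(v)^{1/2}\le v^{1/2}\gamma(\tfrac12)+\int_0^{1/2}(u\wedge v)^{1/2}a(u)\,du\le Cv^{1/2}/q(v).$$

Thus $L(1/n)^{1/2}\le C\delta_n$, and (17) with $r_n=\delta_n$ follows from Lemma 2(i).

In case (ii), $L$ is regularly varying with positive index $1-2/p$ by Karamata's theorem. For $A\ge2$ and large $n$, Lemma 2(ii) applies with $r=A\delta_n$ and $v=(A\log2)^2/n$. So the limit superior in (17) is at most $CA^{2/p-1}$. □

Case (i) covers the integral hypothesis of Shorack's Theorem 3. The lower bound (B) can therefore matter only for weights with $\int q\,dg=\infty$, such as the constant weight when $X$ is unbounded. In the rest of the paper $q\equiv1$.

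EXAMPLE 1. Let $1-F(x)=x^{-p}$ for $x\ge1$, with $p>2$. Condition 1 holds, and the exact rate is $n^{-1/2}\log n$ however close $p$ is to $2$. Estimating $Z_n-Z$ by integrating (5) and (6) gives only $n^{1/p-1/2}$. Gamma, Weibull and lognormal df's also fall under Corollary 3(ii).

EXAMPLE 2 (*No power of $n$ is attainable*). Fix $\beta>\frac12$ and put

$$G(s)=e^{s/2}(4\beta+s)^{-\beta},\qquad\gamma(u)=G(\log(1/u))-G(0).$$

For $s\ge0$ we have $\frac14\le G'/G\le\frac12$, and $G''/G'$ is bounded. Also

$$L(v)\sim(\log(1/v))^{1-2\beta}/(2\beta-1)\qquad\text{as }v\to0.$$

So Condition 1 holds. By Corollary 2, for $r_n\to0$ the rate $o_p(r_n)$ is attainable if and only if

$$\log(1/r_n)=o(\log n).$$

There is thus no best rate, and $O_p(n^{-\varepsilon})$ is unattainable for every $\varepsilon>0$. For the same $F$, the process $Q_n/a$ has rate $n^{-1/2}\log n$ by Lemma 1. The whole loss is caused by dividing by $\bar X$.

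**7. Moment conditions.** Let $\Psi(x)/x^2$ be positive, continuous and nondecreasing on $(0,\infty)$, with limit $\infty$. Define $b_n$ by $\Psi(b_n)=n$. Then $b_n\to\infty$ and $b_n=o(n^{1/2})$.

THEOREM 2 (*The best rate guaranteed by a moment*). *Let $q\equiv1$.*

(i) *If Condition* 1 *holds and $E\Psi(X)<\infty$, then $O_p(n^{-1/2}(b_n+\log n))$ is attainable.*

(ii) *Let $r_n=o(n^{-1/2}b_n)$. There is a df satisfying Condition* 1, *with $E\Psi(X)<\infty$ and with a density that is smooth and decreasing on its support, for which $O_p(r_n)$ is not attainable.*

PROOF. For (i), note that

$$L(1/n)\le b_n^2/n+E[X^2;\ X>b_n]\le(1+E\Psi(X))\,b_n^2/n .$$

Since $L(v)\ge vL(1)$, Corollary 2 applies.

For (ii) put $d_n=\max\{1,(n^{1/2}r_nb_n)^{1/2}\}$. Then $n^{1/2}r_n=o(d_n)$ and $d_n=o(b_n)$. It suffices to make $o_p(n^{-1/2}d_n)$ unattainable.

Define $B_j=1+\sum_{i<j}c_i$ and $c_j=B_jd_{n_j}$ recursively. At stage $j$ take $n_j>n_{j-1}$ so large that

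$$2^{2j+1}c_j\le b_{n_j}\qquad\text{and, for }j\ge2,\qquad c_jn_j^{-1/2}\le\tfrac12c_{j-1}n_{j-1}^{-1/2}. \tag{18}$$

Let

$$\gamma(u)=1-u+\sum_{j\ge1}\gamma_j(u),\qquad\gamma_j(u)=\frac{c_j}{1+n_ju}.$$

The series and its derivatives converge locally uniformly on $(0,1]$. Comparing term by term gives $\gamma\le2a$ and $0<-ua'\le2a$. So the density is smooth and decreasing on its support, and the regularity part of Condition 1 holds.

Next, $\gamma\le\max\{2,\sup_j2^{j+1}\gamma_j\}$, and $\Psi(x)\le nx^2/b_n^2$ for $x\le b_n$. Since $\|\gamma_j\|_2\le c_jn_j^{-1/2}$, (18) gives

$$E\Psi(X)\le\Psi(2)+\sum_j\int\Psi(2^{j+1}\gamma_j)\le\Psi(2)+\sum_j4^{-j}<\infty .$$

In particular $EX^2<\infty$.

Finally take $n=n_j$. On $(0,1/n)$ we have $\gamma\ge c_j/2$, so $L(1/n)^{1/2}\ge\frac12c_jn^{-1/2}$. By Minkowski's inequality and (18),

$$L(d_n^2/n)^{1/2}\le B_jd_nn^{-1/2}+\sum_{i\ge j}c_in_i^{-1/2}\le3c_jn^{-1/2}.$$

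Thus $L(1/n)/L(d_n^2/n)\ge1/36$ for all large $j$, and (1) fails for the rate $n^{-1/2}d_n$. □

EXAMPLE 3. Take $\Psi(x)=x^p$ with $p>2$. Among df's satisfying Condition 1, a finite $p$th moment guarantees the rate $n^{1/p-1/2}$ and no fixed rate of smaller order. This is the exponent familiar from the approximation of partial sums by Komlós, Major and Tusnády (1976). For $H_n$ it describes only the worst case, as Example 1 shows.

EXAMPLE 4. If $\log\Psi(x)=o(x)$, then $\log n=o(b_n)$. So no such moment guarantees the rate $n^{-1/2}\log n$, whereas an exponential moment does by Theorem 2(i). Taking $\Psi(x)=x^2\exp(x^{1/2})$ gives a df with all moments finite that fails to attain the rate attained by every Pareto law of finite variance.

## REFERENCES

[1] ALY, E.-E. A. A., BEIRLANT, J. and HORVÁTH, L. (1984). Strong and weak approximations of $k$-spacings processes. *Z. Wahrsch. Verw. Gebiete* **66** 461–484.

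[2] BOUZEBDA, S. and NESSIGHA, N. (2026). Strong approximations and functional limit laws for the empirical and quantile processes of uniform non-overlapping $k$-spacings. arXiv:0807.3868, version dated December 28, 2026.

[3] CSÖRGŐ, M., CSÖRGŐ, S. and HORVÁTH, L. (1986). *An Asymptotic Theory for Empirical Reliability and Concentration Processes.* Lecture Notes in Statistics **33**. Springer.

[4] CSÖRGŐ, M., CSÖRGŐ, S., HORVÁTH, L. and MASON, D. M. (1986). Weighted empirical and quantile processes. *Ann. Probab.* **14** 31–85.

[5] CSÖRGŐ, M. and RÉVÉSZ, P. (1978). Strong approximations of the quantile process. *Ann. Statist.* **6** 882–894.

[6] DAVYDOV, YU. A., LIFSHITS, M. A. and SMORODINA, N. V. (1998). *Local Properties of Distributions of Stochastic Functionals.* Amer. Math. Soc.

[7] FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

[8] HOLMSTEDT, T. (1970). Interpolation of quasi-normed spaces. *Math. Scand.* **26** 177–199.

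[9] KAC, M. (1947). On the notion of recurrence in discrete stochastic processes. *Bull. Amer. Math. Soc.* **53** 1002–1010.

[10] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

[11] SHORACK, G. R. (1972). Convergence of quantile and spacings processes with applications. *Ann. Math. Statist.* **43** 1400–1411.

[12] VERVAAT, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete* **23** 245–253.
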